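# Compiling Weights into Horn Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform sampler is commonly turned into a weighted one by compiling the weights into its input formula. For Horn samplers this has been considered only for literal weights. Going further looks difficult, since a Horn formula cannot even assert that one variable is the negation of another. We ask which weights can be compiled into Horn formulas, and at what cost. We give a polynomial-time transform, Forge, that compiles every positive weight function given by a circuit, with no error and using only binary Horn clauses. It also eliminates projection, and it leads to a characterization of the weights that have polynomial-size Horn encodings.

Forge multiplies the number of witnesses by a known constant, and we prove that a large constant is unavoidable. For an explicit weight function of tilt 2 on $n$ variables, every polynomial-size Horn encoding gives some assignment $2^{\Omega(n/\log n)}$ extensions, whereas two suffice for CNF. Counting behaves in the same way. The problems #Horn-SAT, #2-SAT and counting independent sets are complete for the class TotP up to a known factor, but none is complete under parsimonious reductions unless the randomized Exponential Time Hypothesis fails.

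## 1 INTRODUCTION

A constrained sampler receives a formula $\varphi$, a set $S$ of variables and a weight function $wt$. It should return a projection to $S$ of a witness of $\varphi$, with probability proportional to its weight. Many samplers only handle the uniform case, so the weights are supplied by *inverse transform sampling*: auxiliary variables are added until the number of extensions of each assignment is proportional to its weight. For formulas in Conjunctive Normal Form (CNF), any weight computed by a circuit can be treated in this way. One guesses an integer below the weight and checks the guess with the encoding of Tseitin (1968).

Banerjee et al. (2023) initiated the testing of samplers that accept only Horn formulas. To obtain weighted samplers, they introduced Horn-chain-formulas and an inverse transform for products of literal weights.[^1] Their definition of a Weighted-Horn-sampler, however, allows an arbitrary weight function and an arbitrary set $S$.

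The CNF construction does not carry over. Witnesses of a Horn formula are closed under intersection, and the intersection of two correct computations of a circuit is usually incorrect. Standard amplification makes incorrect computations rare, but leaves an error that depends on the input. This suggests a question: *which weighted distributions are exactly the marginals of uniform distributions on small Horn formulas, and how many extra witnesses does this take?*

Our answer has three parts.

1. **All positive circuit weights can be compiled.** One call to a uniform Horn sampler, without projection, exactly simulates the ideal Weighted-Horn-sampler for any $\varphi$, any $S$ and any weights whose binary expansions are computed by a circuit (Theorem 3.1). This yields a characterization of the weight functions with polynomial-size Horn encodings (Theorem 3.3).

2. **The number of extensions must be large.** Give weight 2 to assignments of odd parity and weight 1 to the rest. Consider Horn formulas with $s$ auxiliary variables and at most $K$ extensions per assignment. If $\log K\cdot\log(s+1)=o(n)$, they approximate this distribution asymptotically no better than the empty formula does, however many clauses they have. This threshold is optimal up to a factor $O(\log n)$ (Theorem 4.2).

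3. **Scaling decides completeness.** Counting Horn witnesses lies in TotP, the class of problems that count the paths of a polynomial-depth search. We show that it is complete for TotP if a known scaling factor is allowed. If that factor could be made polynomially bounded, satisfiability would have subexponential randomized algorithms (Theorem 4.3).

**Organization of the Paper:** Section 2 gives definitions and related works. Section 3 describes Forge, and Section 4 states the bounds on its scaling constant. The proofs are in Appendices A, B and C.

[^1]: As printed, their Lemma A.8 adds $(y\iff\psi'_{k,m})$, which need not be Horn: for $k=m=1$ it is $(y\iff\neg a)$. Using $(y\to\psi'_{k,m})\wedge(\neg y\to\psi'_{2^m-k,m})$ repairs this. We do not rely on that lemma.

## 2 PRELIMINARIES

We identify an assignment with its set of true variables. Each formula $\varphi$ comes with a declared set of variables. We write $R_\varphi$ for its witnesses and $R_{\varphi\downarrow S}$ for their projections to $S$. A CNF formula is *Horn* if no clause has two positive literals. In that case $R_\varphi$ is *meet-closed*, that is, closed under intersection, and forward chaining decides satisfiability and finds the least witness in polynomial time. A family is *down-closed* if it contains all subsets of its members. Circuits have fan-in at most two, $\log$ has base 2, and $[E]$ is the indicator of $E$.

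**Definition 2.1 (Realization and blow-up).** Let the variables of $\psi$ be divided into $n$ *visible* and $s$ *auxiliary* variables. For $\sigma\in\{0,1\}^n$, let $F_\psi(\sigma)$ be the number of witnesses extending $\sigma$. If $\psi$ is satisfiable, its *marginal* is $D_\psi=F_\psi/|R_\psi|$. We say that $\psi$ *realizes* a nonnegative function $w$ if $F_\psi=C\cdot w$ for a constant $C>0$. Its *blow-up* is $K=\max_\sigma F_\psi(\sigma)$.

**Definition 2.2 (Counting circuit).** For a Boolean circuit $\Gamma(x,u)$, let $\#\Gamma(\sigma)=|\{u:\Gamma(\sigma,u)=1\}|$.

**Definition 2.3 (Roughness).** For a distribution $D$ on $\{0,1\}^n$, let $\mathsf{rough}(D)=\sum|D(\sigma)-D(\sigma')|$, where the sum is over the edges $\{\sigma,\sigma'\}$ of the hypercube.

**Definition 2.4 (TotP and trees).** A function $f$ is in TotP if some polynomial-time nondeterministic machine has exactly $f(\xi)+1$ computation paths on each input $\xi$. A *tree description* $P$ consists of a depth $d$, in unary, and a circuit that accepts or rejects binary strings of length at most $d$. The tree $T_P$ consists of those strings of length at most $d$ whose nonempty prefixes are all accepted.

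The function $P\mapsto|T_P|$ is in TotP. A machine creates one dummy path and then walks down the tree, choosing at each node whether to stop or to move to a child. A reduction is *parsimonious* if it preserves the count. The randomized Exponential Time Hypothesis (rETH) asserts that, for some $\delta>0$, no bounded-error algorithm solves 3-SAT on $k$ variables in time $O(2^{\delta k})$.

We use the following graph version of chain formulas.

**Lemma 2.5.** *For each integer $k\ge1$, a graph $J_k$ with at most $2\log k$ vertices and exactly $k$ independent sets can be built in time polynomial in the bit length of $k$.*

*Proof.* Let $J_1$ have no vertices. Obtain $J_{2k}$ by adding an isolated vertex to $J_k$. Obtain $J_{2k+1}$ by adding to $J_{2k}$ a vertex adjacent to all others. □

**Related works:** Chakraborty et al. (2015) introduced chain formulas to remove literal weights, and Meel et al. (2020) applied them to CNF samplers. The closest work to ours is the Horn version of Banerjee et al. (2023).

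Approximate simulation by restricted constraints is well understood. Dyer et al. (2004) showed that approximately counting independent sets is as hard as approximately counting CNF witnesses, and Bulatov et al. (2013) studied the weight functions expressible as limits of gadgets. Bannach et al. (2025) recover any #P function from two counts of width-two formulas by subtraction, or from one count with further postprocessing. An exact sampler cannot subtract or round away unwanted witnesses, so we need their total contribution to be a known constant.

Pagourtzis and Zachos (2006) related TotP to self-reducible counting problems with easy decision. Clinch et al. (2026) recently used this structure for exponential-time approximate counting. Antonopoulos et al. (2022) gave problems that are parsimoniously complete for TotP, including the size of a succinctly described tree. To our knowledge, completeness was neither proved nor ruled out for #Horn-SAT, #2-SAT or counting independent sets.

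Several of our tools have precedents. The reset step in Forge is the classical regeneration device for Markov chains. Our isoperimetric lemma uses compressions of closed families, as in Reimer (2003). Karpas (2017) bounded the one-sided boundary of such a family by $2^{n-1}$, whereas we need a bound relative to the size of an exponentially sparse family. Canonical generators are standard and are related to the order shattering of Anstee et al. (2002). Iterating a small exponential saving follows Paturi and Pudlák (2010).

## 3 TRANSFORM FOR HORN SAMPLERS

Forge takes a Horn formula $\varphi$, a set $S$ of its variables and a circuit $\Gamma(x,u)$, where $x$ is indexed by $S$. It realizes the weight $1+\#\Gamma$ on $R_{\varphi\downarrow S}$. Incorrect computations of the circuit remain among the witnesses, and we arrange for them to supply exactly the additive term 1.

**Algorithm 1:** Forge$(\varphi,S,\Gamma)$

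1. $\Gamma'\leftarrow\mathsf{Flatten}(\varphi,S,\Gamma)$
2. $(g_1,\dots,g_t)\leftarrow\mathsf{ResetChain}(\Gamma')$
3. **return** $\varphi\wedge\mathsf{Table}(g_1)\wedge\dots\wedge\mathsf{Table}(g_t)$

### 3.1 Description of the Subroutines

**Flatten:** This subroutine compensates for the varying number of extensions that $\varphi$ already has. Let $z_1,\dots,z_p$ be the variables of $\varphi$ outside $S$. Position $i$ is *forced* in a witness $(\sigma,z)$ if every witness that agrees with $(\sigma,z_1,\dots,z_{i-1})$ also agrees with $z_i$. Let $\nu(\sigma,z)$ be the number of forced positions, with $\nu=0$ on non-witnesses. It can be computed by $p$ Horn satisfiability tests.

Flatten returns a circuit $\Gamma'$ with visible input $(\sigma,z)$. It accepts a triple $(\beta,a,u)$, where $\beta$ is a bit and $a$ is a $p$-bit integer, exactly when $a<2^{\nu(\sigma,z)}$ and one of the following holds:

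- $\beta=1$ and $\Gamma(\sigma,u)=1$;
- $\beta=0$, $u$ is all zero, and $a\neq0$.

Consequently,
$$1+\#\Gamma'(\sigma,z)=2^{\nu(\sigma,z)}\bigl(1+\#\Gamma(\sigma)\bigr).\tag{1}$$

**ResetChain:** This subroutine replaces a circuit by strictly positive local weights. Write $x'$ for the visible inputs of $\Gamma'$. The Tseitin encoding gives nonempty clauses $c_1,\dots,c_t$ of width at most three, over $x'$ and $r$ further variables $v$, that are satisfied by exactly $\#\Gamma'(x')$ values of $v$. Put $Q=2^{t+r}$, $\pi(0)=Q$ and $\pi(1)=1$. Introduce variables $b_1,\dots,b_{t-1}$ and constants $b_0=b_t=1$. The subroutine returns the functions
$$g_j=\begin{cases}\pi(b_j)+(Q+1)\,[b_j=b_{j-1}]&\text{if }c_j\text{ holds},\\ 2\pi(b_j)&\text{otherwise.}\end{cases}$$
Each takes positive integer values and depends on at most five variables.

Up to scaling, the $g_j$ describe a bit passed along the clauses. A satisfied clause redraws it from $\pi$ with probability $1/2$, and a violated clause always redraws it. After any redraw the bit stays stationary. All incorrect computations therefore have the same weight, regardless of which clauses they violate.

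**Table:** This subroutine encodes a positive integer function $g$ of variables $x_1,\dots,x_d$. For each $a\in\{0,1\}^d$, it takes a fresh copy of $J_{g(a)}$, whose vertices become auxiliary variables. For each edge $yy'$ of that copy, it adds $(\neg y\vee\neg y')$. For each vertex $y$ and each $i$, it adds $(\neg y\vee x_i)$ if $a_i=1$, and $(\neg y\vee\neg x_i)$ otherwise.

### 3.2 Correctness of Forge

**Theorem 3.1.** *Forge runs in polynomial time and adds only Horn clauses of width two to $\varphi$. With $S$ as the visible set, its output $\psi$ satisfies*
$$F_\psi(\sigma)=C\cdot\bigl(1+\#\Gamma(\sigma)\bigr)\cdot[\sigma\in R_{\varphi\downarrow S}],$$
*where $C$ is a positive integer computable in polynomial time.*

Suppose that $wt$ is proportional to a positive integer function $W$ whose binary expansion is computed by a given circuit. Taking $\Gamma(\sigma,u)=[1\le u<W(\sigma)]$ and summing over extensions gives the following.

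**Corollary 3.2.** *Let $\varphi$ be satisfiable and let $wt$ be as above. The restriction to $S$ of a uniform witness of $\psi$ is distributed on $R_{\varphi\downarrow S}$ exactly in proportion to $wt$. If a sampler is uniform on $R_\psi$ within pointwise factors $1\pm\varepsilon$, the restriction has the desired distribution within the same factors.*

The form of Theorem 3.1 is also necessary.

**Theorem 3.3.** *A sequence of functions $w_n:\{0,1\}^n\to\mathbb R_{\ge0}$ is realized by Horn formulas of polynomial size if and only if both conditions below hold.*

*(i) The support of $w_n$ is the projection of a Horn formula of polynomial size.*

*(ii) On its support, $w_n$ is proportional to $1+\#\Gamma_n$ for a circuit $\Gamma_n$ of polynomial size.*

Condition (i) can fail even for down-closed supports that are easy to recognize. Suppose a small Horn formula projected to the bipartite graphs with no perfect matching. Forward chaining from the edges of a graph would then reach a contradiction exactly when the graph has a perfect matching. Unrolling it, as in Bessiere et al. (2009), would give a small monotone circuit, contrary to the superpolynomial lower bound of Razborov (1985). Thus a small Horn formula can give graphs with a perfect matching relative weight exactly $2^{-n}$, but cannot give them weight 0.

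## 4 THE COST OF THE TRANSFORM

The constant $C$ in Theorem 3.1 is exponentially large. The next theorem shows that a Horn formula with small blow-up and many witnesses has a smooth marginal. It places no restriction on the number or width of the clauses.

**Theorem 4.1.** *Let $\psi$ be a satisfiable Horn formula with $n$ visible variables, $s$ auxiliary variables and blow-up $K$. Then*
$$\mathsf{rough}(D_\psi)\le4\sqrt{n\bigl(\log K\cdot\log(s+1)+n-\log|R_\psi|\bigr)}.$$

Let $w_\oplus(\sigma)=1+[\,|\sigma|\text{ is odd}\,]$, and let $\mathcal I_\oplus$ be the corresponding distribution. Its tilt, the ratio of its largest to its smallest mass, is 2. Its $\ell_1$ distance from the uniform distribution is $1/3$. The Tseitin encoding of "$y$ implies that $|\sigma|$ is odd" is a CNF formula of linear size that realizes $w_\oplus$ with blow-up 2.

**Theorem 4.2.** *(i) Every $\psi$ as in Theorem 4.1 satisfies*
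$$\|D_\psi-\mathcal I_\oplus\|_1\ge\frac13-4\sqrt{\frac{1+\log K\cdot\log(s+1)}{n}}.$$

*(ii) For every integer $1\le B\le n$, some Horn formula of size $2^{n/B}\,\mathrm{poly}(n)$ realizes $w_\oplus$ with $\log K=O(B\log 2B)$.*

For $B\le n/\log n$, part (ii) gives $\log K\cdot\log(s+1)=O(n\log n)$. In particular, the least blow-up of a polynomial-size realization lies between $2^{\Omega(n/\log n)}$ and $2^{O(n)}$.

These bounds concern one formula that serves all $\sigma$. A counting reduction has more freedom, because it may build a different formula for each input. Scaling remains necessary there too.

**Theorem 4.3.** *(i) For every $h\in\#\mathrm P$, a polynomial-time algorithm maps an input $\xi$ to an integer $C\ge1$ and a graph with exactly $C(1+h(\xi))$ independent sets. For every $f\in\mathrm{TotP}$, a polynomial-time algorithm either reports that $f(\xi)=0$, or outputs $C\ge1$ and a graph with exactly $Cf(\xi)$ independent sets.*

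*(ii) Suppose that a polynomial-time algorithm maps tree descriptions $P$ to Horn formulas $\psi$ with*
$$|T_P|\le|R_\psi|\le\mathrm{poly}(|P|)\cdot|T_P|.$$
*Then, for some $\alpha<1$, satisfiability of circuits with $k$ inputs and size $m$ has a bounded-error algorithm with running time $\mathrm{poly}(m)\cdot2^{O(k^\alpha(\log m)^{1-\alpha})}$. In particular, rETH fails. The same holds with 2-CNF formulas or monotone circuits in place of Horn formulas.*

Independent sets are the witnesses of a Horn 2-CNF formula. Both parts therefore apply to #Horn-SAT, #2-SAT and counting independent sets. Some complexity assumption is needed to rule out the map in (ii): if #P functions were computable in polynomial time, Lemma 2.5 would supply it.

**Conclusion:** Up to a normalizing constant, Horn formulas express exactly every positive weight computed by a circuit. That constant cannot in general be kept small, either in encodings or, under rETH, in counting reductions.

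**Limitations of our work:** Forge has polynomial rather than linear overhead, and we have not evaluated it experimentally. It transfers closeness guarantees but need not preserve farness, so it is not by itself a sampler tester. A logarithmic gap remains in Theorem 4.2.

## References

Anstee, R. P., Rónyai, L., and Sali, A. (2002). Shattering news. *Graphs Combin.*, 18.

Antonopoulos, A., Bakali, E., Chalki, A., Pagourtzis, A., Pantavos, P., and Zachos, S. (2022). Completeness, approximability and exponential time results for counting problems with easy decision version. *Theor. Comput. Sci.*, 915.

Banerjee, A., Chakraborty, S., Chakraborty, S., Meel, K. S., Sarkar, U., and Sen, S. (2023). Testing of Horn samplers. In *Proc. of AISTATS*.

Bannach, M., Demaine, E. D., Gomez, T., and Hecher, M. (2025). #P is sandwiched by one and two #2DNF calls: Is subtraction stronger than we thought? In *Proc. of LICS*.

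Bessiere, C., Katsirelos, G., Narodytska, N., and Walsh, T. (2009). Circuit complexity and decompositions of global constraints. In *Proc. of IJCAI*.

Bulatov, A. A., Dyer, M., Goldberg, L. A., Jerrum, M., and McQuillan, C. (2013). The expressibility of functions on the Boolean domain, with applications to counting CSPs. *J. ACM*, 60.

Chakraborty, S., Fried, D., Meel, K. S., and Vardi, M. Y. (2015). From weighted to unweighted model counting. In *Proc. of IJCAI*.

Clinch, K., Gaspers, S., Mackenzie, S., and Wang, Q. (2026). Faster exponential-time approximate counting via bounded self-reductions. arXiv:2607.06393.

Dyer, M., Goldberg, L. A., Greenhill, C., and Jerrum, M. (2004). The relative complexity of approximate counting problems. *Algorithmica*, 38.

Karpas, I. (2017). Two results on union-closed families. arXiv preprint.

Meel, K. S., Pote, Y., and Chakraborty, S. (2020). On testing of samplers. In *Proc. of NeurIPS*.

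Pagourtzis, A. and Zachos, S. (2006). The complexity of counting functions with easy decision version. In *Proc. of MFCS*.

Paturi, R. and Pudlák, P. (2010). On the complexity of circuit satisfiability. In *Proc. of STOC*.

Razborov, A. A. (1985). Lower bounds on monotone complexity of the logical permanent. *Math. Notes*, 37.

Reimer, D. (2003). An average set size theorem. *Combin. Probab. Comput.*, 12.

Tseitin, G. S. (1968). On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*.

## A PROOF OF CORRECTNESS OF Forge

We need one lemma for each subroutine.

**Lemma A.1.** *For $\sigma\in R_{\varphi\downarrow S}$, we have $\sum_{z:(\sigma,z)\in R_\varphi}2^{\nu(\sigma,z)}=2^p$.*

**Lemma A.2.** *For every $x'$, we have $\sum_{v,b}\prod_jg_j=Q(Q+1)^{t-1}\bigl(1+\#\Gamma'(x')\bigr)$.*

**Lemma A.3.** *$\mathsf{Table}(g)$ is a Horn 2-CNF formula of size $2^d\,\mathrm{poly}(d,\log\max g)$, in which each $a\in\{0,1\}^d$ has exactly $g(a)$ extensions.*

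We first derive the theorems from these lemmas.

*Proof of Theorem 3.1.* The circuit $\Gamma'$ can be built in polynomial time. Each $g_j$ has at most 32 entries, of $O(t+r)$ bits each, so Forge runs in polynomial time. Different calls to Table use disjoint fresh variables. Lemmas A.3 and A.2, followed by (1), therefore give
$$F_\psi(\sigma)=\sum_{z:(\sigma,z)\in R_\varphi}\ \sum_{v,b}\prod_jg_j=Q(Q+1)^{t-1}\bigl(1+\#\Gamma(\sigma)\bigr)\sum_{z:(\sigma,z)\in R_\varphi}2^{\nu(\sigma,z)}.$$
By Lemma A.1, the theorem holds with $C=2^pQ(Q+1)^{t-1}$. □

*Proof of Theorem 3.3.* Sufficiency follows from Theorem 3.1. Conversely, let $\psi$ realize $w_n$. Its projection is the support of $w_n$, which gives (i). Let $\Gamma_n(\sigma,u)$ accept if $(\sigma,u)$ is a witness of $\psi$ other than the least witness extending $\sigma$. This is a polynomial-time test, and $1+\#\Gamma_n=F_\psi$ on the support. This gives (ii). □

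*Proof of Lemma A.1.* Choose $z_1,\dots,z_p$ in order. If only one value can be extended to a witness, take it, and otherwise toss a fair coin. The process always produces a witness, and it produces $(\sigma,z)$ with probability $2^{\nu(\sigma,z)-p}$. These probabilities sum to 1. □

*Proof of Lemma A.2.* Fix $x'$ and $v$. Let $\Pi$ be the matrix indexed by $\{0,1\}$ whose two rows both equal $(Q,1)/(Q+1)$. Viewed as a matrix in $(b_{j-1},b_j)$, the function $g_j$ is $(Q+1)(I+\Pi)$ if $c_j$ holds, and $(Q+1)\,2\Pi$ otherwise. The sum over $b$ is the $(1,1)$ entry of the product of these matrices. Since $\Pi^2=\Pi$,
$$(I+\Pi)\Pi=\Pi(I+\Pi)=2\Pi,\qquad(I+\Pi)^t=I+(2^t-1)\Pi.$$
If some clause fails, the entry is thus $(Q+1)^{t-1}2^t$. If all clauses hold, it is $(Q+1)^{t-1}(2^t+Q)$. Summing over the $2^r$ values of $v$ gives $(Q+1)^{t-1}\bigl(2^{t+r}+Q\cdot\#\Gamma'(x')\bigr)$, and $2^{t+r}=Q$. □

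*Proof of Lemma A.3.* Every clause has two literals, at least one of them negative. The size bound follows from Lemma 2.5. Once $x=a$, all variables in copies belonging to other rows are forced to be false. The copy belonging to $a$ may take any of its $g(a)$ independent sets. □

## B PROOFS OF THE BOUNDS ON THE BLOW-UP

### B.1 Smoothness of Horn Marginals

For $H\subseteq\{0,1\}^n$, let $\partial(H)$ count the hypercube edges with exactly one endpoint in $H$.

**Lemma B.1.** *For $\psi$ as in Theorem 4.1, $F_\psi$ is a sum of at most $(s+1)^{\log K}$ indicators of nonempty meet-closed families.*

**Lemma B.2.** *Every nonempty meet-closed $H\subseteq\{0,1\}^n$ satisfies $\partial(H)\le3|H|\sqrt{2n\ln(2^n/|H|)}$.*

*Proof of Theorem 4.1.* Let $H_1,\dots,H_M$ be the families from Lemma B.1, and put $p_i=|H_i|/|R_\psi|$. The $p_i$ sum to 1. By the triangle inequality, Lemma B.2, and the concavity of the square root and the logarithm,
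$$\mathsf{rough}(D_\psi)\le\sum_i\frac{\partial(H_i)}{|R_\psi|}\le3\sum_ip_i\sqrt{2n\ln\frac{2^n}{|H_i|}}\le3\sqrt{2n\ln\frac{2^nM}{|R_\psi|}}.$$
The bound on $M$ and the inequality $3\sqrt{2\ln2}<4$ finish the proof. □

Both lemmas use compression. Fix a coordinate $e$ of a family $H$, and let $H_0,H_1$ be its sections at $e=0$ and $e=1$. The *compression at $e$* is the family $H'$ with sections
$$H'_0=H_0\cup H_1,\qquad H'_1=H_0\cap H_1.$$
It has three properties.

(a) Each assignment to the other coordinates has equally many extensions in $H$ and in $H'$.

(b) $H'$ is closed under deleting $e$. If $H$ is closed under deleting another coordinate, then so is $H'$, since unions and intersections preserve that property.

(c) If $H$ is meet-closed, then so is $H'$. Indeed, $H'_0$ is a projection of $H$, and $H'_1$ is an intersection of meet-closed families. Both are therefore meet-closed, and $H'_1\subseteq H'_0$.

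*Proof of Lemma B.1.* Compress $R_\psi$ once at each auxiliary coordinate, and call the result $R$. For each auxiliary assignment $\tau$, let $H_\tau=\{\sigma:(\sigma,\tau)\in R\}$. These families are meet-closed by (c), and their indicators sum to $F_\psi$ by (a). If $\sigma\in H_\tau$, then by (b) every subset of $\tau$ also extends $\sigma$, so $2^{|\tau|}\le K$. At most $(s+1)^{\log K}$ sets $\tau$ satisfy this inequality. □

*Proof of Lemma B.2.* Put $L=\sqrt{2n\ln(2^n/|H|)}$, and for a family $A$ put $\Phi(A)=\sum_{\sigma\in A}(n-2|\sigma|)$. If $|A|=|H|$, Jensen's inequality gives, for every $\lambda>0$,
$$e^{\lambda\Phi(A)/|A|}\le\frac{2^n\cosh^n\lambda}{|A|}\le\frac{2^n}{|H|}\,e^{n\lambda^2/2}.$$
Optimizing over $\lambda$ yields
$$\Phi(A)\le|H|\,L.\tag{2}$$

Let $\partial^-(H)$ count the boundary edges whose upper endpoint is in $H$. The quantity $\Phi(H)$ counts the upward edges at members of $H$ minus the downward ones. Edges inside $H$ cancel, so
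$$\partial(H)=2\partial^-(H)+\Phi(H).\tag{3}$$

We claim that compressing a meet-closed family at $e$ satisfies
$$\partial^-(H)\le\partial^-(H')+|H_0\triangle H_1|.\tag{4}$$
To see this, write
$$\partial^-(H)=\partial^-(H_0)+\partial^-(H_1)+|H_1\setminus H_0|,\qquad\partial^-(H')=\partial^-(H'_0)+\partial^-(H'_1).$$
Consider an edge of the smaller cube with upper endpoint $\sigma$ and lower endpoint $\rho$. Put $E_\sigma=\{i:\sigma\in H_i\}$, and define $E_\rho$ likewise. The edge contributes $|E_\sigma\setminus E_\rho|$ before compression and $\max\{0,|E_\sigma|-|E_\rho|\}$ afterwards. These differ only when the two sets are distinct singletons, and then they differ by 1.

The case $E_\sigma=\{0\}$, $E_\rho=\{1\}$ is impossible, since the meet of $(\sigma,0)$ and $(\rho,1)$ is $(\rho,0)$. Hence $\sigma\in H_1$ and $\rho\in H_0\setminus H_1$. Such a $\rho$ has at most one upper neighbour in $H_1$, because the meet of two of them would be $\rho$. There are thus at most $|H_0\setminus H_1|$ exceptional edges, which proves (4).

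Now compress once at each coordinate, and call the result $A$. By (b), $\partial^-(A)=0$. The error term in (4) at coordinate $e$ equals $|H'_0|-|H'_1|$, which later compressions preserve by (a). The error terms therefore sum to $\Phi(A)$, and $\partial^-(H)\le\Phi(A)$. Applying (2) to both $A$ and $H$ in (3) proves the lemma. □

### B.2 The Parity Weight

*Proof of Theorem 4.2(i).* Every point has $\mathcal I_\oplus$-mass at most $\frac23\,2^{1-n}$. If $|R_\psi|<2^{n-1}$, the support of $D_\psi$ has $\mathcal I_\oplus$-mass below $2/3$, and the claim follows.

Otherwise, let $\chi$ be $1$ on odd assignments and $-1$ on even ones. Each edge joins an odd point to an even one, and each point lies on $n$ edges. Hence $n\,\mathbb E_{D_\psi}\chi\le\mathsf{rough}(D_\psi)$. Since $\mathbb E_{\mathcal I_\oplus}\chi=1/3$,
$$\|D_\psi-\mathcal I_\oplus\|_1\ge\frac13-\frac{\mathsf{rough}(D_\psi)}{n}.$$
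Now apply Theorem 4.1 with $n-\log|R_\psi|\le1$. □

*Proof of Theorem 4.2(ii).* Divide the visible variables into $B$ blocks of size at most $\lceil n/B\rceil$. Introduce bits $b_1,\dots,b_B$, and set $b_0=0$. Let $g_j=2B+1$ if $b_j\oplus b_{j-1}$ is the parity of block $j$, and $g_j=1$ otherwise. Put $U=(2B+2)^B$ and $V=(2B)^B$, so that $U/V=(1+1/B)^B<3$.

Fix $\sigma$ and $b_B$. By the binomial theorem, the sum of $\prod_jg_j$ over the other bits is $(U+V)/2$ if $b_B$ is the parity of $\sigma$, and $(U-V)/2$ otherwise. Add a last factor equal to $3V+U$ when $b_B=1$, and to $3V-U>0$ when $b_B=0$. The total is then $4UV$ for odd $\sigma$ and $2UV$ for even $\sigma$. Applying Table to every factor gives a realization of the stated size with $K=4UV$. □

## C PROOFS OF THE RESULTS ON TotP

### C.1 Completeness up to Scaling

*Proof of Theorem 4.3(i).* Build a circuit with no visible inputs and $h(\xi)$ satisfying assignments, and apply ResetChain. By Lemma A.2, the sum of $\prod_jg_j$ over all variables is a known positive integer multiple of $1+h(\xi)$.

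We express this sum using a graph with positive integer vertex weights, in which an independent set weighs the product of the weights of its vertices. Start with an isolated vertex of weight 1 for each variable. Let $g$ be a factor with scope $X$, where $1\le|X|\le5$, and write $g(U)$ for its value when exactly the variables in $U\subseteq X$ are false. Define
$$\Lambda=32\,g(\emptyset)\max g,\qquad\lambda_T=\frac1{g(\emptyset)}\sum_{U\subseteq T}(-1)^{|T\setminus U|}\Lambda^{|U|}g(U)\quad(T\subseteq X).$$
Each $\lambda_T$ is an integer, and $\lambda_\emptyset=1$. For nonempty $T$, the sum is at least $\Lambda^{|T|}-31\Lambda^{|T|-1}\max g>0$.

Add a clique with one vertex of weight $\lambda_T$ for each nonempty $T\subseteq X$, and join that vertex to the variables in $T$. Multiply the weight of each variable in $X$ by $\Lambda$. When the false variables of $X$ form the set $U$, Möbius inversion shows that these changes contribute the factor
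$$\Lambda^{|X|-|U|}\sum_{T\subseteq U}\lambda_T=\frac{\Lambda^{|X|}}{g(\emptyset)}\,g(U).$$
After doing this for every $g_j$, the total weight of the independent sets is a known positive integer multiple of $1+h(\xi)$.

Finally, replace each vertex of weight $\lambda$ by a copy of $J_{\lambda+1}$, and join copies completely along the original edges. Each copy has $\lambda$ nonempty independent sets, so the number of independent sets equals the previous total weight. All weights have polynomial bit length, so the graph has polynomial size.

For $f\in\mathrm{TotP}$, we have $f(\xi)=0$ exactly when the machine never branches, which can be tested in polynomial time. Otherwise $f(\xi)=1+h(\xi)$, where the #P function $h$ counts the paths other than the leftmost and the rightmost. □

### C.2 Scaling Cannot Be Removed

Call a tree description of depth $d$ *deep* if its tree contains a string of length $d$.

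**Lemma C.1.** *For every satisfiable Horn formula $\psi$ on $n$ variables, there is a down-closed family $\Delta\subseteq\{0,1\}^n$ with $|\Delta|=|R_\psi|$, whose membership can be tested in polynomial time given $\psi$. The same holds for satisfiable 2-CNF formulas and monotone circuits.*

**Lemma C.2.** *Under the hypothesis of Theorem 4.3(ii), there are a constant $\gamma\in(0,1)$, an integer $a\ge2$ and a randomized algorithm with the following behaviour. Given a sufficiently large $m$ and a description $P$ with $|P|\le m$, it runs in time $\mathrm{poly}(m)$ and outputs a description $P'$ with $|P'|\le m^a$, such that:*

*(i) If $P$ is deep, then $P'$ is deep.*

*(ii) If $P$ is not deep and $|T_P|\le2^k$ with $k\le m^{1/4}$, then $P'$ is not deep, and $|T_{P'}|\le m^a2^{(1-\gamma)k}$ with probability at least $1-1/m$.*

*Proof of Theorem 4.3(ii).* Given a circuit with $k$ inputs, let $P_0$ have depth $k+1$. It accepts all strings of length at most $k$, and those of length $k+1$ whose first $k$ bits satisfy the circuit. If the circuit is satisfiable, $P_0$ is deep. Otherwise it is not deep, and $|T_{P_0}|\le2^{k_0}$ for $k_0=k+1$.

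Choose $m_0\ge\max\{6,|P_0|,k_0^4\}$, polynomial in the circuit size and large enough for Lemma C.2. Put
$$\beta=1-\gamma/2,\qquad k_i=\beta^ik_0,\qquad m_{i+1}=m_i^a.$$
As long as $k_i\ge(2a/\gamma)\log m_i$, obtain $P_{i+1}$ by applying Lemma C.2 to $P_i$ and $m_i$. In each such round, $m_i^a2^{(1-\gamma)k_i}\le2^{k_{i+1}}$.

Let $i$ be the index at which the process stops. Search $T_{P_i}$ depth-first. Accept on finding a node of full depth or on seeing more than $2^{k_i}$ nodes, and reject otherwise. A satisfiable circuit is always accepted. For an unsatisfiable circuit, every $P_j$ is not deep and has at most $2^{k_j}$ nodes, except with probability $\sum_j1/m_j\le2/m_0\le1/3$. Outside that event we reject.

The stopping rule gives $2^{k_i}\le m_i^{2a/\gamma}$, so the running time is $\mathrm{poly}(m_i)$. If $i=0$, this is polynomial. Otherwise, define $\alpha\in(0,1)$ by $\beta^\alpha a^{1-\alpha}=1$. Then $k_j^\alpha(\log m_j)^{1-\alpha}$ does not depend on $j$. Since $\log m_{i-1}\le k_{i-1}$,
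$$\log m_i=a\log m_{i-1}\le a\,k_0^\alpha(\log m_0)^{1-\alpha}.$$
This is the claimed bound. For 3-SAT, $m_0$ is polynomial in $k$, and the running time is $2^{o(k)}$. □

*Proof of Lemma C.1.* For a set $A$ contained in some witness, let $\mathrm{cl}(A)$ be the least witness containing it. For a witness $\sigma$, let $\mathrm{gen}(\sigma)$ be the set $A$ with $\mathrm{cl}(A)=\sigma$ that minimizes $\mathrm{val}(A)=\sum_{i\in A}2^i$. The sets generating $\sigma$ are closed under taking supersets within $\sigma$. We can therefore compute $\mathrm{gen}(\sigma)$ by scanning $\sigma$ in decreasing order and deleting each element whose removal leaves a generating set.

Let $\Delta=\{\mathrm{gen}(\sigma):\sigma\in R_\psi\}$. Then $|\Delta|=|R_\psi|$, and $A\in\Delta$ exactly when $\mathrm{cl}(A)$ exists and $\mathrm{gen}(\mathrm{cl}(A))=A$. To see that $\Delta$ is down-closed, take $B\subseteq A\in\Delta$ and put $B'=\mathrm{gen}(\mathrm{cl}(B))$. If $B'\ne B$, then $(A\setminus B)\cup B'$ generates $\mathrm{cl}(A)$ and has smaller value than $A$, a contradiction.

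A satisfiable 2-CNF formula becomes Horn when variables are negated so that one of its witnesses becomes all zero. For a monotone circuit, take $\Delta$ to be the complements of its satisfying assignments. □

*Proof of Lemma C.2.* Attach a complete binary tree of depth $m$ below each node of full depth in $T_P$. Apply the assumed reduction, and then Lemma C.1. For a constant integer $c\ge1$, we obtain a down-closed family $\Delta$ on $n$ variables, with $n+1\le m^c$, such that:

- in case (i), $|\Delta|\ge2^m$;
- in case (ii), $|\Delta|\le N:=m^c2^k$.

Colour the variables independently and uniformly with $q$ colours, where $q$ is the power of two in $[\sqrt m,2\sqrt m)$. Let $\Delta'$ be the down-closed family of monochromatic members of $\Delta$. Define $P'$ with depth $n+1$. It accepts a string of length at most $n$ if the positions of its ones form a member of $\Delta'$. It accepts a string of length $n+1$ if at least $m^{1/3}$ of its first $n$ bits are ones.

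The description $P'$ can be built in time $\mathrm{poly}(m)$. It is deep exactly when $\Delta'$ has a member of size at least $m^{1/3}$. If it is not deep, then $|T_{P'}|\le(n+1)|\Delta'|$.

**Case (i):** At most $(n+1)^\ell$ sets have size at most $\ell$, so $\Delta$ has a member of size at least $m/(c\log m)$. One of its colour classes has size at least $m/(cq\log m)\ge m^{1/3}$ for large $m$. That class belongs to $\Delta'$, so $P'$ is deep.

**Case (ii):** Since $\Delta$ is down-closed, its members have size at most $\log N\le c\log m+m^{1/4}<m^{1/3}$ for large $m$. Hence $P'$ is not deep.

Put $\ell=\log N/(2c\log m)$ and $\gamma=1/(4c)$. At most $m^{c\ell}=\sqrt N$ members of $\Delta$ have size at most $\ell$. Each larger member is monochromatic with probability at most $q^{1-\ell}\le qN^{-\gamma}$. Therefore
$$\mathbb E|\Delta'|\le\sqrt N+qN^{1-\gamma}\le2qN^{1-\gamma}.$$
By Markov's inequality, $|T_{P'}|\le2q\,m^{2c+1}\,2^{(1-\gamma)k}$ with probability at least $1-1/m$. A sufficiently large constant $a$ now gives both size bounds. □
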